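# The cost of bucketing in the online list update problem with Zipfian accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic list update problem, records are requested i.i.d. from an unknown distribution, and each request costs the current position of its record. Indyk, Quaye, Rubinfeld and Silwal observed that a reinforcement learning agent appears to cut the list into buckets and run Move-to-Front inside each. They asked how the competitive ratio depends on the number of buckets.

We answer this question for the long-run cost under Zipf($\alpha$) accesses, for fixed $0<\alpha<2$ and large list size $n$. A *bucket rule* fixes $k$ positions and moves each requested record to the nearest one strictly in front of it. Up to an additive constant in the cost, the best such rule has competitive ratio
$$1+\Theta\left(\frac1{k^2}+\frac1{k\log(2n/k)}\right).$$
For $k\le n/100$, the best policy of any kind that always reinserts at one of $k$ fixed positions has ratio $1+\Theta(1/k^2)$, even with unlimited memory and knowledge of the distribution. Thus, for $k=O(\log n)$, learning can reduce the excess cost by only a constant factor. For fixed $k$ and fixed bucket proportions, we show that the buckets sort themselves, and we find the exact limiting ratio.

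**Keywords:** list update, self-organizing lists, learned algorithms, lower bounds

## 1. Introduction

In the list update problem, $n$ records are stored in a list, and a request for the record in position $i$ costs $i$. The record may then be moved forward for free. We consider requests drawn i.i.d. from an unknown distribution $p$. The benchmark OPT is the expected cost of the list sorted by decreasing probability.

The two classical algorithms are now well understood. Move-to-Front (MTF), analyzed by McCabe (1965), has limiting ratio $\log 4\approx1.386$ under Zipf(1). Transposition advances the requested record by one position. Rivest (1976) showed that its stationary cost is never above that of MTF. Indyk et al. (2025) proved that its ratio is $1+o(1)$ under Zipf($\alpha$) for $0<\alpha\le2$, and Coester (2026) strengthened this to cost at most $\mathrm{OPT}+1$ for every $p$.

Indyk et al. also trained a reinforcement learning agent. They hypothesized that it divides the list into buckets, assigns records to buckets by learned frequency, and runs MTF within each bucket with few moves between buckets. They viewed MTF and Transposition as the two ends of this family, and proposed determining its competitive ratio as a function of the number of buckets.

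Their description is informal, and we formalize it as follows. Fix *heads* $1=h_1<\dots<h_k<n$. The **bucket rule** moves a record requested at position $i>1$ to the largest head smaller than $i$. One head gives MTF, and $n-1$ heads give Transposition. A record advances to an earlier bucket only if it is requested while standing at a head. The rule uses no memory and ignores the identity of the records. Our main result is the following.

**Theorem 1.1** *Fix $0<\alpha<2$, let $p$ be Zipf($\alpha$), and let $n$ be sufficiently large. For $1\le k<n$ put*
$$\varepsilon=\frac1{k^2}+\frac1{k\log(2n/k)}.$$
*There are $c,C>0$, depending only on $\alpha$, such that:*

*(a) every bucket rule with at most $k$ heads has stationary cost at least $(1+c\varepsilon)\mathrm{OPT}$;*

*(b) an explicit bucket rule with at most $k$ heads has stationary cost at most $(1+C\varepsilon)\mathrm{OPT}+C$.*

The additive constant is absorbed whenever $k\log(2n/k)=O(\mathrm{OPT})$, which includes every $k$ when $\alpha<1$. The excess cost falls quadratically in $k$ until $k\approx\log n$, and only about linearly afterwards.

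A learned policy could use its buckets more cleverly. Define a **$k$-head policy** to be any online algorithm that always puts the requested record at one of at most $k$ fixed positions and preserves the order of the other records. It may use memory, randomness and full knowledge of $p$.

**Theorem 1.2** *Fix $0<\alpha<2$, let $p$ be Zipf($\alpha$), and let $1\le k\le n/100$. The best competitive ratio of a $k$-head policy is $1+\Theta(1/k^2)$, with constants depending only on $\alpha$.*

So for $k=O(\log n)$, no training improves on the excess cost of the best bucket rule by more than a constant factor. When $k/\log n\to\infty$ and $k\le n/100$, knowing $p$ improves it by an unbounded factor.

For fixed $k$ we can say more. The bucket rule asymptotically matches the policy that is told the correct bucket of every record and runs MTF within buckets.

**Theorem 1.3** *Fix $0<\alpha<2$, $k$, and $0=\beta_1<\dots<\beta_{k+1}=1$. If $p$ is Zipf($\alpha$) and $h_j/n\to\beta_j$ for $j\le k$, the competitive ratio of the bucket rule tends to*
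$$1+(2-\alpha)\sum_{j=1}^k\ \iint_{\beta_j<x<y<\beta_{j+1}}\frac{y^\alpha-x^\alpha}{y^\alpha(x^\alpha+y^\alpha)}\,dx\,dy .$$

For example, under Zipf(1), adding one head at $n/4$ to MTF lowers the limit from $1.386$ to $\frac52\log\frac85\approx1.175$.

These results concern long-run cost under i.i.d. requests. We prove no bound on convergence time. Bucket rules are also not robust to adversarial requests: repeatedly requesting position $h_k+1$ swaps the same two records forever.

## 2. Preliminaries and Cost Model

Records are numbered so that $p_1\ge\dots\ge p_n>0$. We write $\pi(x)$ for the position of record $x$ and $\sigma(i)$ for the record at position $i$. Logarithms are natural.

Put $h_{k+1}=n$, $m_j=h_{j+1}-h_j$ and $L_j=\log(2+m_j)$. *Bucket* $j$ is the set of positions $[h_j,h_{j+1})$. *Block* $j$ is the shifted set $(h_j,h_{j+1}]$, whose requests are sent to $h_j$.

**Cost Model.** Let $\mathrm{Cost}(\pi)=\sum_xp_x\pi(x)$ and $\mathrm{OPT}=\sum_xxp_x$. The cost of a policy is the lower limit of its expected average cost per request. Its competitive ratio is this cost divided by OPT, and its *excess* $\Delta$ is this cost minus OPT.

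The moves of a bucket rule generate all permutations of each interval $[h_j,h_{j+1}]$. Consecutive intervals overlap, so the chain is irreducible. For bucket rules, expectations refer to the stationary chain.

Given a threshold $\theta>0$ different from all $p_x$, call $x$ *high* if $p_x>\theta$ and *low* otherwise. Let $I=I(\theta)$ count the pairs in which a low record precedes a high one. Sorting by adjacent swaps gives
$$\mathrm{Cost}(\pi)-\mathrm{OPT}=\sum_{x<y:\ \pi(x)>\pi(y)}(p_x-p_y)=\int_0^\infty I\,d\theta. \tag{1}$$
The first form is used by Coester (2026) and the second by Mizgerd (2026).

**Zipfian Access Distribution.** Under Zipf($\alpha$) with $0<\alpha<2$,
$$p_x=p_n(n/x)^\alpha,\qquad \mathrm{OPT}\sim\frac{n^2p_n}{2-\alpha},\qquad p_x-p_y\ge\frac{\alpha p_n}{n}(y-x)\quad(x<y). \tag{2}$$
The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\alpha$. In Lemmas 1–3 and Theorem 3.1, $p$ is arbitrary and the constants are absolute.

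**Other related works.** The POS and SWITCH rules of Tenenbaum and Nemes (1982) are bucket rules with one long bucket and all others of size one. Mizgerd (2026) shows that Transposition reaches cost $\mathrm{OPT}+O(1)$ in polynomial time. That proof, like those of Indyk et al. and Coester, uses the product form of the stationary distribution of Transposition. Bucket rules are in general not reversible, and we use no formula for their stationary distribution.

In caching, Gast and Van Houdt (2015) study chains of lists in which a hit anywhere in a list causes a promotion. Martina, Garetto and Leonardi (2014) show, under Che's approximation, that an LRU cache approaches the optimal static cache as its admission probability tends to zero. Theorem 1.3 rests on the same effect of rare admissions.

## 3. Theoretical Analysis

This section presents the steps of the proof of Theorem 1.1. Full proofs are in Appendix A.

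### 3.1. Proof Overview and Intuition

In stationarity, high records cross any point of the list equally often in both directions. They are requested more often than low records, so they must be scarcer behind that point than just in front of it. This gives an exact formula for how quickly high records thin out along the list.

In that formula, a position at distance $d$ from the end of its bucket has weight about $1/d$. A bucket of size $m$ therefore has total weight about $\log m$. The whole list has weight $O(k\log(2n/k))$, and this limits how sharply it can be sorted.

For the upper bound, we show that many inversions force high and low records to be mixed *inside* buckets. We then show that such mixing either persists at a constant fraction of the $\log m$ distance scales of a bucket, or disappears because sorting is already strong. In both cases the formula pays for it.

### 3.2. Setup of the Proof

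Fix $\theta$, and let $r$ be the number of high records. Put $\xi_i=1$ if $\sigma(i)$ is low and $\xi_i=-1$ otherwise, and put $\rho_i=p_{\sigma(i)}/\theta$. Let $a_i$ count the low records in positions at most $i$, and let $b_i$ count the high records in positions beyond $i$. Define
$$u_i=a_i+b_i=r+\xi_1+\dots+\xi_i .$$
Since $b_i-a_i=r-i$, both $a_i$ and $b_i$ are functions of $u_i$.

For $i$ in bucket $j$, let $J_i=(i,h_{j+1}]$ and $d_i=|J_i|$. A request changes the set of the first $i$ records exactly when its position lies in $J_i$. Define
$$N_i=\sum_{l\in J_i}\mathbf 1\{\xi_l\ne\xi_i\},\qquad S_i=\sum_{l\in J_i}|\rho_l-1|\,\mathbf 1\{\xi_l\ne\xi_i\},\qquad \omega_i=\frac1{d_i(d_i+1)} .$$
Set $w_i=1/d_i$ if $i$ is a head and $w_i=\omega_i$ otherwise, so that $w_i\ge\omega_i$.

Finally, let $Z_1=\sigma(1)$, and let $Z_{i+1}$ be the record at a uniformly random position of $J_i$. Thus $Z_{h_j}=\sigma(h_j)$, and $Z_{h_j+1}$ is a random record of block $j$. Put $q_i=\Pr[Z_i\text{ is high}]$.

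### 3.3. Main Analysis

The first lemma is the balance formula.

**Lemma 1** *For every $i<n$ and every function $g$,*
$$\mathbb E\Big[g(u_{i-1})\sum_{l\in J_i}(\xi_l-\xi_i)\Big]=2\,\mathbb E[g(u_{i-1})S_i]. \tag{3}$$
*Moreover, $q_i-q_{i+1}=w_i\mathbb ES_i$. In particular, $p_{Z_i}$ is stochastically nonincreasing in $i$.*

The second bounds inversions by mixing within buckets.

**Lemma 2**
$$2\,\mathbb EI+\sum_{i<n}w_i\,\mathbb E[u_{i-1}^2S_i]\le3\sum_{i<n}\mathbb E[u_{i-1}N_i/d_i].$$

The third gains the logarithm.

**Lemma 3** *With both sums taken over the positions $i$ of bucket $j$,*
$$\sum_i\mathbb E[u_{i-1}N_i/d_i]\lesssim m_j\sum_i\omega_i\,\mathbb E\big[(u_{i-1}+m_j)(S_i+N_i/L_j)\big].$$

Integrating over $\theta$ gives an estimate for every access distribution.

**Theorem 3.1** *For any $p$, any heads and any $\tau>0$, the numbers $\mu_j=\mathbb E\min(\tau,p_{\sigma(h_j)})$ are nonincreasing, and*
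$$\int_0^\tau\mathbb EI\,d\theta\lesssim\sum_{j=1}^km_j^2\Big(\mu_j-\mu_{j+1}+\frac{\mu_j}{L_j}\Big).$$

For $j\ge2$, the monotonicity in Lemma 1 also gives
$$m_{j-1}\mu_j\le\mathbb E\sum_{l\in\text{block }j-1}p_{\sigma(l)}. \tag{4}$$
Suppose all buckets have size $m$, except for a possibly shorter last one. Taking $\tau=1$ yields, for every $p$,
$$\Delta=O\Big(m^2p_1+\frac{m}{\log(2+m)}\Big).$$
For $m=1$ this recovers Coester's theorem with a worse constant, without using reversibility.

Theorem 3.1 is wasteful for the most popular records. We handle them by comparison with MTF.

**Lemma 4** *Let $p$ be Zipf($\alpha$) with $0<\alpha<2$, and put $\eta=(2-\alpha)/4$. Suppose $m_1\ge15/\eta$. Let $\delta=m_1/n$, $\lambda\ge1$ and $\tau=\lambda\delta^{\eta-2}p_n$. Then*
$$\int_\tau^\infty\mathbb EI\,d\theta\lesssim(\delta/\lambda)^\eta\,\mathrm{OPT}\qquad\text{and}\qquad\mathbb Ep_{\sigma(h_2)}\lesssim\tau .$$

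**Putting everything together.** The heads in Theorem 1.1(b) are given by
$$\gamma=\frac8{2-\alpha},\qquad \nu_j=\frac{\gamma n}{k}\Big(\frac jk\Big)^{\gamma-1},\qquad h_{j+1}=\min(n,\ h_j+\lceil\nu_j\rceil), \tag{5}$$
stopping when $n$ is reached. Since $\nu_1+\dots+\nu_j\ge n(j/k)^\gamma$, there are at most $k$ heads. Theorem 3.1 handles the thresholds below $\tau$, and Lemma 4 handles the rest. In part (a), the first term comes from Theorem 1.2 and the second from Lemma 1.

We leave open whether the second term is necessary for every memoryless $k$-head policy that ignores the identity of the records.

## 4. Learned Policies with $k$ Heads

A record whose correct position is far from every head is misplaced each time it is requested. The next lemma shows that this damage lasts.

**Lemma 5** *Let $p$ be Zipf($\alpha$) with $0<\alpha<2$, and consider any $k$-head policy. For an integer $1\le s\le n/8$, let $W_s$ be the set of integers in $(n/2,n-2s]$ at distance more than $3s$ from every head. Then $\Delta\gtrsim p_ns^2|W_s|/n$.*

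**Proof** Let $Q$ be the sum of $y-x$ over inverted pairs $x<y$. Induction on adjacent swaps gives $Q=\frac12\sum_x(\pi(x)-x)^2$. Call $y$ *displaced* if $|\pi(y)-y|\ge s$. At most $2Q/s^2$ records are displaced.

When $x\in W_s$ is requested, mark each pair $\{x,y\}$ with $s<|x-y|\le2s$ that is inverted after the move. If $x$ goes to a head below $x-3s$, then every $y\in[x-2s,x-s)$ that was not displaced yields a mark. If it goes to a head above $x+3s$, the same holds for $y\in(x+s,x+2s]$. A displaced record spoils a mark for at most $2s$ choices of $x$. Given the past, the expected number of marks at this step is therefore at least
$$p_n\big(s|W_s|-4Q/s\big).$$

A marked pair contributes at least $s$ to $Q$ until one of its records is requested again. Both have index above $n/4$, so the mean waiting time is at least $c_0/p_n$, where $c_0=4^{-\alpha}/2$. Waiting periods of the same pair are disjoint. Hence the average $\bar Q_T$ of $\mathbb EQ$ over $T$ steps satisfies
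$$\bar Q_T\ge c_0\big(s^2|W_s|-4\bar Q_T\big)-O_n(1/T).$$
Thus $\liminf\bar Q_T\gtrsim s^2|W_s|$. The lemma follows from (1) and (2). ∎

**Proof of Theorem 1.2** For the lower bound, take $s=\lfloor n/(50k)\rfloor$. Then $|W_s|\ge n/2-9ks\ge n/4$, so $\Delta\gtrsim\mathrm{OPT}/k^2$.

For the upper bound, use the heads (5) and attach position $n$ to the last bucket. The *home* of record $x$ is the bucket containing position $x$. Send a requested record to the head of its home or the head of its current bucket, whichever is earlier.

Once the first $j-1$ buckets hold their own records, they do so forever. Consecutive requests to all the records with home $j$ then extend this to bucket $j$. So almost surely every record eventually stays home, and each bucket runs MTF. The excess is
$$\Delta^*=\sum_{x<y\text{ with the same home}}(p_x-p_y)\frac{p_y}{p_x+p_y}. \tag{6}$$

Buckets with one record contribute nothing. Every other bucket $j$ has $\nu_j>1$ and at most $3\nu_j$ records; for the last bucket this uses $k\le n/100$. The first bucket contributes at most $\sum_{y\le3\nu_1}yp_y\lesssim\mathrm{OPT}/k^8$. For $j\ge2$ we have $h_j\gtrsim n(j/k)^\gamma$, so bucket $j$ contributes
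$$\lesssim\nu_j^3\,\frac{p_n}{n}\Big(\frac kj\Big)^{\gamma(\alpha+1)}\lesssim\frac{\mathrm{OPT}}{k^3}\Big(\frac jk\Big)^5 .$$
Summing gives $\Delta^*\lesssim\mathrm{OPT}/k^2$. ∎

## Appendix A. Omitted Proofs

**Proof of Lemma 1** A request at $l\in J_i$ changes $u_i$ from $u_{i-1}+\xi_i$ to $u_{i-1}+\xi_l$, with both expressions evaluated before the request. Other requests preserve $u_i$. Choose $F$ with $F(v+1)-F(v-1)=2g(v)$. Stationarity of $F(u_i)$ gives
$$\mathbb E\Big[g(u_{i-1})\sum_{l\in J_i}\rho_l(\xi_l-\xi_i)\Big]=0 .$$
Since $(\rho_l-1)(\xi_l-\xi_i)=-2|\rho_l-1|\mathbf 1\{\xi_l\ne\xi_i\}$, this is (3).

Let $\bar\xi_1=\xi_1$, and let $\bar\xi_{i+1}$ be the average of $\xi$ over $J_i$. If $i$ is a head, then $\bar\xi_i=\xi_i$. Otherwise $J_{i-1}=J_i\cup\{i\}$. In both cases
$$\bar\xi_{i+1}-\bar\xi_i=w_i\sum_{l\in J_i}(\xi_l-\xi_i). \tag{7}$$
As $q_i=(1-\mathbb E\bar\xi_i)/2$, taking $g=1$ gives $q_i-q_{i+1}=w_i\mathbb ES_i\ge0$ for every threshold. ∎

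**Proof of Lemma 2** We use three identities:
$$u_i^2-u_{i-1}^2=\xi_i(u_i+u_{i-1}),\qquad \xi_i\bar\xi_{i+1}=1-\frac{2N_i}{d_i},$$
$$\sum_{i=1}^n(u_i+u_{i-1})=r^2+(n-r)^2+4I .$$
The last holds for the sorted list, and an adjacent swap that increases $I$ by one increases a single $u_i$ by two. Summation by parts now gives
$$\sum_{i<n}u_{i-1}^2(\bar\xi_{i+1}-\bar\xi_i)=(\xi_n-1)(n-r)^2-(\xi_1+1)r^2-4I+2\sum_{i<n}(u_i+u_{i-1})\frac{N_i}{d_i}.$$
The first two terms on the right are nonpositive. If $N_i>0$, then $b_{i-1}\ge1$, so $u_i+u_{i-1}\le3u_{i-1}$. By (3) and (7), the left side has expectation $2\sum_iw_i\mathbb E[u_{i-1}^2S_i]$. ∎

**Proof of Lemma 3** Write $m=m_j$, $L=L_j$ and $e=h_{j+1}$. For $m<9$ the claim holds term by term, so assume $m\ge9$ and put $D=\lceil\sqrt m\rceil$.

We count positions backward from $e$. Let $z_d=\xi_{e-d}$, and let $\rho_{(d)},N_{(d)},S_{(d)}$ be the values at position $e-d$. With sums over the bucket, put
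$$X=\sum_i\omega_iN_i,\qquad Y=\sum_i\omega_iS_i,\qquad U=u_{e-1}+m,\qquad\Gamma=\mathbb E[U(Y+X/L)].$$
Throughout the bucket, $u_{i-1}\le U\le2(u_{i-1}+m)$. It therefore suffices to prove
$$\mathbb E\Big[U\sum_{d=1}^mN_{(d)}/d\Big]\lesssim m\Gamma .$$

*Step 1: pairs containing $z_0$.* For $1\le t\le m$ we claim that
$$\sum_{d=t}^m\frac{\mathbf 1\{z_d\ne z_0\}}{d(d+1)}\le\frac{4X}t. \tag{8}$$
This is immediate if $N_{(d)}\ge d/2$ whenever $z_d\ne z_0$. Otherwise the sign $z_0$ is in a strict minority in some prefix of $z$, so some shorter prefix $z_0,\dots,z_v$ has sum zero. That prefix contains $(v+1)^2/4$ unequal pairs, which forces $X\ge1/4$. The left side of (8) is at most $1/t$, so the claim follows. Summing (8) over $t$ gives $\sum_d\mathbf 1\{z_d\ne z_0\}/d\lesssim LX$.

*Step 2: the other pairs.* Let $P_d$ count the unequal pairs among $z_1,\dots,z_d$, and put $M_d=P_d/\binom d2$ for $d\ge2$. Since $P_d\le\sum_{t\le d}N_{(t)}$,
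$$\sum_{d=2}^mM_d/d\lesssim X. \tag{9}$$
Also $N_{(d)}=\mathbf 1\{z_d\ne z_0\}+P_d-P_{d-1}$. Summing by parts, and using (9) for $d<D$, we get
$$\sum_{d=1}^m\frac{N_{(d)}}d\lesssim(L+D)X+mM_m+\sum_{d=D}^{m-1}M_d .$$
As $L+D\lesssim m/L$, it remains to prove $\mathbb E[UM_d]\lesssim\Gamma$ for all $D\le d\le m$. This holds for at least one such $d$, by (9) and $\sum_{d=D}^m1/d\gtrsim L$.

*Step 3: comparing scales.* Fix $D\le d<m$. Let $M^l$ be the fraction of unequal pairs among $z_1,\dots,z_{d+1}$ after $z_l$ is deleted. Then
$$\sum_{l=1}^d(M^l-M_d)=(d+1)(M_{d+1}-M_d),\qquad|M^l-M_d|\le\frac2d\mathbf 1\{z_l\ne z_{d+1}\}.$$
A request at $e-l$ with $1\le l\le d$ changes $M_d$ to $M^l$ and preserves $U$. A request at $e$ changes $M_d$ to $M^1$ and adds $z_0-z_1$ to $U$. All other requests preserve both. Stationarity of $UM_d$ gives
$$\mathbb E\Big[U\sum_{l=1}^d\rho_{(l)}(M^l-M_d)+\rho_{(0)}U(M^1-M_d)+\rho_{(0)}(z_0-z_1)M^1\Big]=0 .$$
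Replacing each $\rho_{(l)}$ in the sum by $1$ causes an error of at most $2US_{(d+1)}/d$. For the other two terms, use
$$\mathbf 1\{z_1\ne z_{d+1}\}\le\mathbf 1\{z_0\ne z_1\}+\mathbf 1\{z_0\ne z_{d+1}\},$$
$$\rho_{(0)}\mathbf 1\{z_0\ne z_t\}\le\mathbf 1\{z_0\ne z_t\}+S_{(t)} .$$
For $t=1$ the last expression is at most $2(X+Y)$. Consequently,
$$\big|\mathbb E[U(M_{d+1}-M_d)]\big|\lesssim\mathbb E\Big[\frac{U\big(S_{(d+1)}+\mathbf 1\{z_0\ne z_{d+1}\}+X+Y\big)}{d^2}+\frac{X+Y}d\Big].$$
By (8), the sum of these bounds over $D\le d<m$ is
$$\lesssim\mathbb E\big[U(Y+X/D)+L(X+Y)\big]\lesssim\Gamma,$$
because $D\gtrsim L$ and $U\ge m\gtrsim L^2$. So the bound at one scale, found in Step 2, extends to all $D\le d\le m$. ∎

**Proof of Theorem 3.1** The $\mu_j$ are nonincreasing by Lemma 1. For $i$ in bucket $j$, abbreviate
$$m=m_j,\qquad K=m/L_j\le m,\qquad u=u_{i-1},\qquad A=a_{i-1}+m,\qquad B=b_{i-1}+m .$$
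Let $N_i^\pm=N_i\mathbf 1\{\xi_i=\pm1\}$. Equation (3) reads $\mathbb E[g(u)(N_i^--N_i^+)]=\mathbb E[g(u)S_i]$. Applying it with $g(u)=A$ and with $g(u)=B$ gives
$$\mathbb E[(u+m)N_i]\le\mathbb E[2AN_i^-+2BN_i^++BS_i].$$
Now combine Lemmas 2 and 3. We have $(A^2+B^2)/4\le u^2/2+m^2$, and $C'm(u+m)-u^2/2\lesssim m^2$ for any constant $C'$. Hence, for an absolute constant $C$,
$$2\,\mathbb EI\le\sum_{i<n}\omega_i\,\mathbb E\Big[Cm^2S_i+\Big(CKAN_i^--\frac{A^2S_i}4\Big)+\Big(CKBN_i^+-\frac{B^2S_i}4\Big)\Big]. \tag{10}$$

We integrate the two parentheses over $\theta<\tau$, for a fixed list and one pair $(i,l)$ with $l\in J_i$ at a time. Put $P=p_{\sigma(i)}$ and $P'=p_{\sigma(l)}$.

The pair contributes positively to the first parenthesis only if $P'<\theta<P$ and $A(\theta)(\theta-P')<4CK\theta$. Since $A$ is nondecreasing in the threshold, every such $\theta<\tau$ satisfies
$$\int_{P'}^\theta CKA(t)\,dt\le4C^2K^2\theta\le4C^2K^2\min(\tau,P).$$
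Taking the supremum over these $\theta$ bounds the whole positive contribution.

The pair contributes positively to the second parenthesis only if $P<\theta<P'$ and $B(\theta)(P'-\theta)<4CK\theta$. Since $B$ is nonincreasing, integrating over $[\theta,P']$ in the same way gives the bound $4C^2K^2\min(\tau,P')$.

The contribution of bucket $j$ to the integral of (10) is therefore
$$\lesssim\int_0^\tau\sum_i\omega_i\Big(m^2\,\mathbb ES_i+K^2\sum_{l\in J_i}\big(\Pr[\xi_i=-1]+\Pr[\xi_l=-1]\big)\Big)d\theta .$$
By (3), the inner sum equals $2d_iq_{i+1}+\mathbb ES_i$. By Lemma 1,
$$\sum_i\omega_i\mathbb ES_i\le q_{h_j}-q_{h_{j+1}},\qquad\sum_i\omega_id_iq_{i+1}\lesssim L_jq_{h_j}.$$
Finally, $\int_0^\tau q_{h_j}\,d\theta=\mu_j$. ∎

**Proof of Lemma 4** Write $m=m_1$ and $\phi(x)=(p_x-\tau)_+$. The integral is at most $\mathbb E\sum_x\phi(x)\pi(x)$.

Let $R_x$ be one plus the number of distinct records requested since the last request to $x$. If $\pi(x)\le m$, that request sent $x$ to position 1, so $\pi(x)\le R_x$. Also $\mathbb ER_x=1+\sum_{y\ne x}p_y/(p_x+p_y)$.

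*Positions at most $m$.* The number $r$ of records with $p_x>\tau$ satisfies $r/n\le(p_n/\tau)^{1/\alpha}\le(\delta/\lambda)^{1/2}$. These positions contribute at most
$$\sum_{x\le r}p_x\mathbb ER_x\le\sum_{x\le r}\sum_y\sqrt{p_xp_y}\lesssim n^2p_n(r/n)^{2\eta}\lesssim(\delta/\lambda)^\eta\,\mathrm{OPT}. \tag{11}$$

*Positions beyond $m$.* By the monotonicity in Lemma 1, these contribute at most $n^2\,\mathbb E\phi(\sigma(m+1))$. Comparing $Z_{m+1}=\sigma(m+1)$ with $Z_{\lfloor m/2\rfloor+1}$ shows that $\mathbb E\phi(\sigma(m+1))$ is at most the average of $\mathbb E\phi(\sigma(l))$ over $m/2<l\le m$. Hence
$$\mathbb E\phi(\sigma(m+1))\le\frac2m\sum_{x\le r}p_x\Pr[R_x>m/2].$$
Put $G=\sum_{y>m/4}p_y$. Then $G\le p_n(4/\delta)^{\alpha/2}\sum_y(n/y)^{\alpha/2}$, so $G/m\lesssim p_n\delta^{2\eta-2}=\tau\delta^\eta/\lambda$.

The event $R_x>m/2$ requires at least $m/5$ requests to records $y>m/4$ since the last request to $x$. As $m/5\ge3/\eta$, Bernoulli's inequality gives
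$$\Pr[R_x>m/2]\le\Big(1+\frac{p_x}G\Big)^{-m/5}\lesssim\Big(\frac G{mp_x}\Big)^{3/\eta}.$$
Thus $p_x\Pr[R_x>m/2]\lesssim\tau\delta^3\lambda^{-3/\eta}$ for $x\le r$. It follows that $\mathbb E\phi(\sigma(m+1))\lesssim p_n(\delta/\lambda)^\eta$, which proves both claims. ∎

### A.1. Proving the Main Theorem

**Proof of Theorem 1.1(b)** Use the heads (5), and note that $\gamma\eta=2$. If $m_1<15/\eta$, take $\tau=p_1$. Otherwise $\delta=m_1/n\asymp k^{-\gamma}$, and we take $\tau$ from Lemma 4 with $\lambda=1$. In both cases
$$\nu_1^2\tau+\int_\tau^\infty\mathbb EI\,d\theta\lesssim1+\mathrm{OPT}/k^2. \tag{12}$$

With $\nu_0=0$, we have $m_j\le1+\nu_j$ and $\nu_j^2-\nu_{j-1}^2\lesssim\nu_j^2/j$. Theorem 3.1 and summation by parts give
$$\int_0^\tau\mathbb EI\,d\theta\lesssim1+\sum_j(1+\nu_j)(1+\kappa_j)\mu_j,\qquad\kappa_j=\frac{\nu_j}j+\frac{\nu_j}{\log(2+\nu_j)} .$$
Let $j_0\ge2$ be a constant to be chosen. The terms with $j\le j_0$ total $O_{j_0}(1+\nu_1^2\tau)$.

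Now let $j>j_0$. Then $1+\nu_j\lesssim m_{j-1}$, and every position $l$ in block $j-1$ satisfies $l\gtrsim n(j/k)^\gamma$. Moreover,
$$\log(2n/k)\le\log(2+\nu_j)+(\gamma-1)\log(k/j)\lesssim(k/j)\log(2+\nu_j).$$
This yields two bounds:
$$\kappa_j\lesssim\varepsilon n(j/k)^{\gamma-2}\lesssim\varepsilon n(l/n)^{1-\eta},\qquad\kappa_j\lesssim\nu_j\lesssim l/j_0 .$$
By (4), the terms with $j>j_0$ total
$$\lesssim1+\mathbb E\sum_xp_x\min\big\{\varepsilon n(\pi(x)/n)^{1-\eta},\ \pi(x)/j_0\big\},$$
with a constant independent of $j_0$.

For records with $\pi(x)<4x$ we use the first bound. They contribute $\lesssim\varepsilon\,\mathrm{OPT}$, since $1-\eta-\alpha>-1$. For the others, put $F(t)=p_1+\dots+p_t$ and write
$$\mathrm{Cost}(\pi)-\mathrm{OPT}=\sum_x\big[p_x(\pi(x)-x)-F(\pi(x))+F(x)\big].$$
Every summand is nonnegative. If $\pi(x)\ge4x$, the summand is at least $(1-2^{-\alpha})p_x\pi(x)/2$. So these records contribute $\lesssim\Delta/j_0$.

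Together with (12), we obtain
$$\Delta\le O_{j_0}(1+\varepsilon\,\mathrm{OPT})+C\Delta/j_0,$$
where $C$ does not depend on $j_0$. Choose $j_0\ge2C$. ∎

**Proof of Theorem 1.1(a)** For $k\le n/100$, Theorem 1.2 gives the term $1/k^2$. For larger $k$, the other term dominates. So it suffices to prove $\ell^2\gtrsim n^2/\Lambda$, where
$$\ell=\sqrt{\Delta/p_n},\qquad\Lambda=k\big(1+\log(n/k)\big).$$
By concavity of the logarithm,
$$\sum_{i<n}w_id_i\le\sum_j(1+\log m_j)\le\Lambda\le n. \tag{13}$$
Let $s=\lceil C_1\ell\rceil$ and $t=100s$, for a large constant $C_1$. We will show $t^2\gtrsim n^2/\Lambda$. This suffices, because $n^2/\Lambda\ge n$ makes the rounding harmless. We may assume $t\le n/100$.

*Step 1: typical positions hold typical records.* We claim that
$$\sum_{l>n/2}\mathbb E|p_{\sigma(l)}-p_l|\lesssim p_n\ell. \tag{14}$$
For each threshold, count the positions $l>n/2$ at which it separates $p_{\sigma(l)}$ from $p_l$. There are at most $2a_r\le2\sqrt I$ of them, since $a_r=b_r$ and $a_rb_r\le I$. If $\theta>4^\alpha p_n$, then $r<n/4$. Each such position then holds a high record behind at least $n/4$ low ones, so there are at most $4I/n$ of them. By (1) and Cauchy–Schwarz, the sum is at most $2\sqrt{4^\alpha p_n\Delta}+4\Delta/n$. This proves (14), as $\ell\le n$.

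*Step 2: finding two good blocks.* Call block $j$ *good* if $h_j\ge n/2$, $m_j\le t$, and the average of $\mathbb E|p_{\sigma(l)}-p_l|$ over the block is at most $\alpha p_nt/(10n)$. We count the positions beyond $n/2$ that lie outside good blocks.

- Blocks longer than $t$ contain at most $0.07n$ positions within $3s$ of their endpoints. Their other positions beyond $n/2$ lie in $W_s$, and $|W_s|\lesssim n/C_1^2$ by Lemma 5.
- A block of length at most $t$ that straddles $n/2$ accounts for at most $n/100$ positions.
- Blocks failing only the last condition account for $O(n/C_1)$ positions, by (14).

For large $C_1$, good blocks therefore cover at least $n/4$ positions.

Select good blocks greedily from the left, with heads at least $4t$ apart. Each selection uses up at most $5t$ positions, so at least $n/(20t)\ge5$ blocks are selected. By averaging and (13), two consecutive selected heads $h<h'$ satisfy
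$$4t\le h'-h\lesssim t,\qquad\sum_{h<i\le h'}w_id_i\lesssim\Lambda t/n .$$

*Step 3: applying the balance formula.* Choose $\theta\in(p_{h+2t+1},p_{h+2t})$. By (2), goodness and Markov's inequality, $q_{h+1}\ge0.9$ and $q_{h'+1}\le0.1$. For $h<i\le h'$, stochastic monotonicity and goodness give
$$\mathbb E|p_{Z_{i+1}}-\theta|\le\mathbb E(p_{Z_{h+1}}-\theta)_++\mathbb E(\theta-p_{Z_{h'+1}})_+\lesssim p_nt/n .$$
Hence $\mathbb ES_i\lesssim d_it/n$. Lemma 1 now yields
$$0.8\le q_{h+1}-q_{h'+1}=\sum_{h<i\le h'}w_i\mathbb ES_i\lesssim\Lambda t^2/n^2 ,$$
as required. ∎

### A.2. A Fixed Number of Buckets

**Proof of Theorem 1.3** Constants may now depend on $k$ and the $\beta_j$. Call a request at one of the positions $h_2,\dots,h_{k+1}$ a *crossing*. Only crossings change the contents of buckets, and each one moves two records across a boundary. A record always enters a bucket at its head. By Lemmas 1 and 4, a request is a crossing with probability $O(p_n)$.

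In Steps 1 and 2, fix $2\le j'\le k$ and a threshold with $r=h_{j'}-1$ high records. Then $\theta=\Theta(p_n)$. Also fix a small $\zeta>0$.

*Step 1: a bucket with many low records ends in a low record.* We show that for each $j$,
$$\Pr\big[\sigma(h_{j+1}-1)\text{ is high and bucket }j\text{ has more than }\zeta n\text{ low records}\big]=o(1). \tag{15}$$
For some constant $c\in(0,1)$, all but $\zeta n/4$ low records have probability at most $(1-c)\theta$. Consider the last $T=\lceil(1+c)\log n/\theta\rceil$ requests. With probability $1-o(1)$ they include every high record. They include $O(\log n)$ crossings in expectation, hence at most $\log^2n$ with probability $1-o(1)$.

Suppose these events hold and the bucket ends this period with more than $\zeta n$ low records. Then it began with at least $\zeta n/2$ records of probability at most $(1-c)\theta$. Given any such initial list, each of these records goes unrequested with probability at least $n^{-1+c^2-o(1)}$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $n^{c^2/2}$ of them occur with probability $1-o(1)$.

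So some low record $y$ stays in bucket $j$, unrequested, for the whole period. Every high record now in the bucket was put at $h_j$ when it was last requested or last changed bucket. It then preceded $y$, and it still does. This proves (15).

*Step 2: almost all records are home.* Let $f_j(a)=\Pr[\sigma(h_j)\text{ is high},\ a_{h_j-1}\ge a]$. Equation (3) at $i=h_j$ gives
$$\mathbb E\big[\mathbf 1\{a_{h_j-1}\ge a\}\cdot\#\{\text{high records in block }j\}\big]\le m_jf_j(a). \tag{16}$$
Applying (3) at $i=h_{j+1}-1$, then (15), then (16), we obtain
$$\begin{aligned}f_{j+1}(a)&\le\Pr[\sigma(h_{j+1}-1)\text{ is high},\ a_{h_{j+1}-2}\ge a-1]\\&\le\Pr[\text{bucket }j\text{ has at most }\zeta n\text{ low records},\ a_{h_j-1}\ge a-2\zeta n]+o(1)\\&\le2f_j(a-2\zeta n)+o(1).\end{aligned}$$
The last step uses $\zeta n+1\le m_j/2$. Since $f_1(a)=0$ for $a>0$, induction gives $f_j(2j\zeta n)=o(1)$.

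By (16), the expected number of pairs with a low record in an earlier bucket than a high record is at most $2k\zeta n^2+o(n^2)$. This number is at least $a_rb_r-n=a_r^2-n$. As $\zeta$ is arbitrary, $\mathbb Ea_r=o(n)$. Applying this for each $j'$ shows that, in expectation, only $o(n)$ records are away from home.

*Step 3: the cost.* Let $\pi^*$ place every record in its home and order each bucket by most recent request. Its expected excess is $\Delta^*$ from (6), computed with the present heads.

Consider the last $\lceil\log n/p_n\rceil$ requests. Discard the records that were not requested in this period, those that crossed a boundary in it, those away from home, and the record at position $n$. In expectation $o(n)$ records are discarded. Any two remaining records have the same order in $\pi$ and $\pi^*$.

Fix $\lambda$ and take $\tau$ as in Lemma 4. The thresholds below $\tau$ contribute $o(n^2\tau)=o(\mathrm{OPT})$ to $|\Delta-\Delta^*|$. The thresholds above $\tau$ contribute $O(\lambda^{-\eta}\mathrm{OPT})$, by Lemma 4 for $\pi$ and by (11) for $\pi^*$. Letting $\lambda\to\infty$ gives $\Delta=\Delta^*+o(\mathrm{OPT})$.

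Finally, $\Delta^*/(n^2p_n)$ is a Riemann sum for the integrals in the theorem. The integrand is bounded by $y^{-\alpha}$, which is integrable on $0<x<y<1$. Dominated convergence and (2) complete the proof. ∎
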